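# Auxiliary Variables and the Limits of the $\lambda$-Truncation Condition for Stability in Extremal Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A strict solution to a problem with $m$ equality constraints in $\mathbb{R}^n$ is known to be stable if the constraint mapping has a $\lambda$-truncation that is regular in some direction. This condition depends on how the constraints are written. We study the least number of auxiliary variables, each added with its defining equation, after which the condition can be met by $C^\infty$ changes of variables and equations. For analytic constraints that generate the ideal of a single real curve branch in $\mathbb{R}^{m+1}$, we compute this number exactly. For such constraints of degree $d$, its largest finite value is $m\log_2 d-O(m)$. For all $n>m$, we construct polynomial constraints for which the number is finite but arbitrarily large. Unless $(n,m)=(2,1)$, we also construct constraints for which no number suffices, although regular feasible points accumulate at the solution. In contrast, one variable added without an equation suffices for all analytic constraints with this accumulation property.

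*Keywords*: equality constraints, solution stability, $\lambda$-truncation, auxiliary variables, semigroup of a branch

## 1. INTRODUCTION

The right-hand sides of the constraints in an extremal problem are usually known only approximately. If the derivative of the constraint mapping is surjective at a strict solution, small errors in these data move the solution only slightly. At a degenerate point, this conclusion has to be drawn from higher-order terms.

Arutyunov, Zhukovskiy, and Tsarkov [1, Theorem 1] proved stability when the constraint mapping has a $\lambda$-truncation that is regular in some direction. Their proof rests on the inverse function theorem of [2]. Further results based on weighted principal parts are given in [3–5]. Stability does not depend on how the constraints are written, but the truncation does. For instance, no truncation of $(y^2-x^3)^2-x^5y$ has a regular direction. After the substitution $u=y^2-x^3$, we obtain the mapping $(y^2-x^3-u,\ u^2-x^5y)$, whose $(4,6,13)$-truncation is regular in the direction $(1,1,1)$.

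This device comes from singularity theory. Teissier [6] presented every curve branch as a deformation of a monomial curve in a larger space. Re-embeddings with nondegenerate initial ideals were constructed for plane branches in [7], for projective varieties in [8], and for reduced curves in [9]. In [8, 9], however, the number of equations is not restricted, whereas the theorem of [1] needs all the truncated equations to be independent.

We consider the problem

$$f(x,\sigma)\to\min,\qquad F(x)=\sigma,\qquad x\in B_R(0)\subset\mathbb{R}^n,\qquad \sigma\in\mathbb{R}^m, \tag{1}$$

and ask how far rewriting the constraints extends [1, Theorem 1]. In Section 2, we define the least number $\kappa(F)$ of auxiliary variables that are needed. It can be finite only if the origin is a limit of regular zeros of $F$. In Section 3, we show that for analytic $F$ this is the only obstruction when a free variable may be added (Theorem 1). The remaining sections concern reformulations that preserve the feasible set. In Section 4, we compute $\kappa(F)$ when $F$ defines a branch (Theorem 2) and find its growth with the degree (Theorem 3). In Section 5, we treat a single constraint (Theorems 4–6) and deduce the results for all $n>m$.

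The main new results are the lower bounds. The upper bound in Theorem 2 is the construction of [6]. That a complete intersection branch may have a semigroup which is not a complete intersection was observed by Herzog and Kunz [10]. Our proofs use the trace construction of Tate and of Scheja and Storch (see [11, 12]). They also use nonnegative polynomials that vanish to second order on a curve but do not lie in the square of its ideal, an idea that Benoist [13] applied to sums of squares.

## 2. PRELIMINARIES

Throughout, $n>m\geqslant1$. Constraint mappings are defined near the origin and vanish there, and "smooth" means $C^\infty$. The rings of convergent and formal power series are denoted by $\mathbb{R}\{x\}$ and $\mathbb{R}[[x]]$. For $\lambda>0$, the weight of a monomial $X^z$ is $\langle\lambda,z\rangle$. The weight $\operatorname{wt}a$ of a series $a$ is the least weight of its monomials.

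**Definition 1.** Let $G=(G_1,\ldots,G_M)$ be a smooth mapping, or a tuple of formal series, in $N>M$ variables. Put $\alpha_i=\operatorname{wt}G_i$, and let $P_i$ be the sum of the terms of weight $\alpha_i$ in the Taylor series of $G_i$. We say that $G$ *admits a regular truncation* if, for some $\lambda>0$ and $h\in\mathbb{R}^N$,

$$P(h)=0,\qquad \operatorname{rank}P'(h)=M.$$

For smooth $G$, Taylor's formula shows that this is exactly the hypothesis on the constraints in [1, Theorem 1].

**Definition 2.** A *reformulation* of a smooth mapping $F:\mathbb{R}^n\to\mathbb{R}^m$ with $k\geqslant0$ auxiliary variables is a mapping $G:\mathbb{R}^{n+k}\to\mathbb{R}^{m+k}$ such that

$$G(\Psi(x,u))=H(x,u)\begin{pmatrix}F(x)\\ u\end{pmatrix}. \tag{2}$$

Here $\Psi$ is a smooth local diffeomorphism fixing the origin, and $H$ is a smooth invertible matrix. We denote by $\kappa(F)$ the least $k$ for which some reformulation admits a regular truncation. If there is no such $k$, then $\kappa(F)=\infty$.

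This definition allows new variables to be defined explicitly or by the implicit function theorem, and then substituted into the old equations. It also allows the equations to be recombined and the coordinates in both spaces to be changed. We regard $X=\Psi(x,u)$ and $(x,u)$ as two coordinate systems, so that the ideals $(G)$ and $(F,u)$ coincide. Appending $l$ new variables together with the equations $u=0$ gives a mapping $\widetilde F$ with

$$\kappa(F)-l\leqslant\kappa(\widetilde F)\leqslant\kappa(F). \tag{3}$$

A *regular zero* of $F$ is a point $x$ with $F(x)=0$ and $\operatorname{rank}F'(x)=m$. Consider the condition

$$\text{every neighborhood of the origin contains a regular zero of }F. \tag{R}$$

It is invariant under reformulations. It implies that $F(B_r(0))$ is a neighborhood of zero for every $r>0$, so the equation $F(x)=\sigma$ has solutions tending to zero as $\sigma\to0$. By [1, Lemma 1], the solution $x_0=0$ to (1) at $\sigma_0=0$ is then stable for every objective $f$ allowed in [1, Theorem 1].

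**Lemma 1.** *Let $G$ admit a regular truncation. Then $\lambda$ can be chosen integer and $h$ nonzero, and there is a formal arc $\gamma(\tau)$ with $G(\gamma)=0$ and*

$$\gamma_j=\tau^{\lambda_j}(h_j+O(\tau)),\qquad \partial_jG_i(\gamma)=\tau^{\alpha_i-\lambda_j}(\partial_jP_i(h)+O(\tau)). \tag{4}$$

*The function $\nu(a)=\operatorname{ord}a(\gamma(\tau))$ satisfies $\nu(a)\geqslant\operatorname{wt}a$, and*

$$g=\sum_ic_iG_i,\quad \nu(\partial_jg)\geqslant T\ \ \forall j\qquad\Rightarrow\qquad \nu(c_i)\geqslant T-\alpha_i\ \ \forall i. \tag{5}$$

*If $G$ is smooth, it satisfies* (R).

**Proof of Lemma 1.** Near the given $\lambda$, the weights that produce the same $P$ are described by finitely many linear equations and strict inequalities with integer coefficients. Hence $\lambda$ can be made rational, and then integer. The zeros of $P$ near $h$ form a manifold of positive dimension, so we may take $h\ne0$.

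We have $\tau^{-\alpha_i}G_i(\tau^{\lambda_1}Y_1,\ldots,\tau^{\lambda_N}Y_N)=P_i(Y)+O(\tau)$. The implicit function theorem gives a zero $Y(\tau)=h+O(\tau)$ of this system, and (4) follows. For smooth $G$ the system is smooth in $(\tau,Y)$, and the same theorem gives regular zeros of $G$ tending to the origin.

Finally, differentiating $g=\sum c_iG_i$ and substituting $\gamma$, we get the identity of row vectors

$$\big(\tau^{\lambda_j}\partial_jg(\gamma)\big)_j=\big(\tau^{\alpha_i}c_i(\gamma)\big)_i\,\big(P'(h)+O(\tau)\big).$$

The last matrix has a right inverse over $\mathbb{R}[[\tau]]$, which yields (5). This proves Lemma 1.

Thus $\kappa(F)<\infty$ implies (R), and hence stability. When convenient, we multiply $\nu$, $\lambda$, and $\alpha$ by a common positive factor.

We will use two known facts. For (a), see [12, 14]; for (b), see [15, Chapter I, §1] and [16, §2].

**Proposition 1.** (a) *Let the series $g_i=\sum_{j=1}^lg_{ij}Y_j$, $i=1,\ldots,l$, generate an ideal of finite codimension in $\mathbb{R}[[Y_1,\ldots,Y_l]]$. Then $\det(g_{ij})$ is nonzero in the quotient ring and belongs to each of its nonzero ideals.*

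(b) *An isomorphism between quotients of two convergent (or two formal) power series algebras in the same number of variables is induced by a change of variables. Two generating systems of an ideal in such an algebra that have the same length differ by an invertible matrix.*

## 3. REFORMULATION WITH A FREE VARIABLE

We first allow a new variable $t$ that is subject to no constraint. Adding $t^2$ to the objective keeps the solution strict. This operation raises the dimension of the feasible set, so it is not covered by Definition 2.

**Theorem 1.** *An analytic mapping $F$ satisfies* (R) *if and only if the mapping $(t,x)\mapsto F(x)$ admits a regular truncation after an analytic change of variables in $\mathbb{R}^{n+1}$.*

**Proof of Theorem 1.** The "if" part follows from Lemma 1. Let (R) hold. The curve selection lemma gives an analytic arc $\gamma(t)$ with $\gamma(0)=0$ that consists of regular zeros for small $t>0$.

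Column operations over $\mathbb{R}\{t\}$ give an invertible analytic matrix $B(t)$ such that $F'(\gamma(t))B(t)=(T(t),0)$, where $T$ is lower triangular with diagonal entries $t^{d_1},\ldots,t^{d_m}$. Put $x=\gamma(t)+B(t)y$. Then

$$F_i=t^{d_i}y_i+\sum_{j<i}T_{ij}(t)y_j+O(\|y\|^2).$$

Fix $D>\max d_i$. Give $t$ the weight $1$, and give $y_j$ the weight $\max\{2m-j,m\}D$. The first term has weight less than $(2m-i+1)D$, and all other terms have at least this weight. Hence $P_i=t^{d_i}y_i$, and $P$ is regular in the direction $(t,y)=(1,0)$. This proves Theorem 1.

## 4. CONSTRAINTS THAT DEFINE A BRANCH

In this section, $n=m+1$.

**Definition 3.** An analytic mapping $F$ *defines a branch* if its components generate the ideal of all convergent series vanishing on some nonconstant real analytic arc $\gamma_0(t)$ with $\gamma_0(0)=0$.

In this case, $A=\mathbb{R}\{x\}/(F)$ is a subring of $\mathbb{R}\{t\}$. We choose the parameter so that $\mathbb{R}\{t\}$ is the normalization of $A$. Then $A\supset t^c\mathbb{R}\{t\}$ for some $c$. The orders of the nonzero elements of $A$ form the *semigroup* $S$ of the branch. If $a\in A$ is nonzero and has positive order, then $A$ is a free $\mathbb{R}\{a\}$-module of rank $\operatorname{ord}a$. The completion $\widehat A=\mathbb{R}[[x]]/(F)\subset\mathbb{R}[[t]]$ has the analogous properties and the same semigroup.

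Let $\beta_1<\cdots<\beta_e$ be the minimal generators of $S$, and write $e=e(S)$. Let $\mathbb{R}[S]$ be the linear span of the powers $t^s$, $s\in S$. The semigroup is called a *complete intersection* if, for some $N$, the graded algebra $\mathbb{R}[S]$ is a quotient of a positively weighted polynomial ring in $N$ variables by $N-1$ quasi-homogeneous polynomials.

A polynomial with a linear term can be used to eliminate a variable. So for a complete intersection we may write

$$\mathbb{R}[S]=\mathbb{R}[X_1,\ldots,X_e]/(P_1,\ldots,P_{e-1}),\qquad X_j=t^{\beta_j}, \tag{6}$$

where the $P_i$ have no linear terms. An intersection multiplicity is at least the product of the orders of the equations. This gives the known inequality

$$\beta_1=\dim\mathbb{R}[X]/(P,X_1)\geqslant2^{e-1}. \tag{7}$$

**Lemma 2.** *Let $F$ define a branch, and let $\widehat A\cong\mathbb{R}[[X_1,\ldots,X_N]]/(G_1,\ldots,G_{N-1})$, where $G$ admits a regular truncation. Then $S$ is a complete intersection and $e(S)\leqslant N$.*

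**Proof of Lemma 2.** Take $\gamma$ and $\nu$ from Lemma 1. The arc $\gamma$ is nonconstant and $\widehat A$ is a one-dimensional local domain. Hence $\gamma$ embeds $\widehat A$, and also its normalization $\mathbb{R}[[t]]$, in $\mathbb{R}[[\tau]]$. Therefore, $\nu=r\operatorname{ord}_t$ for a positive integer $r$.

Let $h_1\ne0$ and put $X'=(X_2,\ldots,X_N)$. Euler's identity gives $\sum_j\lambda_jh_j\partial_jP(h)=0$, so the last $N-1$ columns of $P'(h)$ are independent. By (4), the determinant $J=\det(\partial G/\partial X')$ satisfies

$$\nu(J)=\omega:=\sum_i\alpha_i-\sum_{j\geqslant2}\lambda_j.$$

Taking successive divided differences, write

$$G_i(X_1,X')-G_i(X_1,Y')=\sum_{j\geqslant2}G_{ij}(X,Y')(X_j-Y_j),\qquad \Delta=\det(G_{ij}).$$

Give $Y_j$ the weight $\lambda_j$. Then $\operatorname{wt}G_{ij}\geqslant\alpha_i-\lambda_j$, so $\operatorname{wt}\Delta\geqslant\omega$. Also $\Delta(X,X')=J$. By Proposition 1(a), the element $\delta=\Delta(0,X')$ of $\widehat A$ satisfies

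$$\delta\notin X_1\widehat A. \tag{8}$$

We now derive a formula that expresses any element of $\widehat A$ through $\Delta$. The ring $\widehat A$ is a finite free module over $B=\mathbb{R}[[X_1]]$, and $\Delta$ defines an element of $\widehat A\otimes_B\widehat A$. By Cramer's rule, this element is annihilated by every $X_j-Y_j$. Thus $(a\otimes1)\Delta=(1\otimes a)\Delta$ for all $a\in\widehat A$.

It follows that the elements $(\mathrm{id}\otimes\ell)\Delta$, where $\ell:\widehat A\to B$ is $B$-linear, form an ideal of $\widehat A$. The constant term of $(\mathrm{id}\otimes\ell)\Delta$ equals that of $\ell(\delta)$. By (8), it is nonzero for some $\ell$, so the ideal is the whole ring. Choose $\ell$ with $(\mathrm{id}\otimes\ell)\Delta=1$. Writing $\Delta=\sum c_{zz'}X^z(Y')^{z'}$, we obtain

$$a=\sum c_{zz'}X^z\,\ell\big((X')^{z'}a\big)\qquad\forall a\in\widehat A. \tag{9}$$

By (9), the trace over $B$ of multiplication by $a$ equals $\ell(Ja)$. Passing to the fraction fields, we get $\ell(b)=\operatorname{Tr}(b/J)$. The trace is a sum of conjugates, all of the same order. Consequently,

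$$\operatorname{wt}\ell(b)=\nu(\ell(b))\geqslant\nu(b)-\omega. \tag{10}$$

Formulas (9) and (10) have two consequences:

(i) every $a\in\widehat A$ is represented by a series in $X$ of weight at least $\nu(a)$;

(ii) if $\nu(a)>\omega$, then $a\in X_1\widehat A$.

Consider the graded homomorphism $\varphi:\mathbb{R}[X]\to\mathbb{R}[rS]\subset\mathbb{R}[\tau]$ given by $\varphi(X_j)=h_j\tau^{\lambda_j}$. For $a\ne0$, it maps the terms of weight $\nu(a)$ in the representation (i) to the leading term of $a(\gamma)$. Hence $\varphi$ is surjective. The numbers $\lambda_j$ with $h_j\ne0$ therefore generate $rS$, and $e(S)\leqslant N$.

It remains to prove that $\ker\varphi=(P)$. Let $\mathfrak a$ be the kernel of the induced map $\mathbb{R}[X']\to\mathbb{R}[rS]/(\tau^{\lambda_1})$. It is a graded ideal of finite codimension containing the $P_i(0,X')$. Let $D$ be the part of weight $\omega$ of $\Delta(0,X')$. Then $D=\det(P_{ij})$, where $P_i(0,X')=\sum_{j\geqslant2}P_{ij}X_j$ and the $P_{ij}$ are the corresponding divided differences of $P$.

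Suppose that $D\in\mathfrak a$. Then either $\varphi(D)=0$ or $\omega-\lambda_1\in rS$. In both cases, $\nu(\delta-X_1b)>\omega$ for some $b\in\widehat A$. By (ii), this contradicts (8). Thus $D\notin\mathfrak a$.

We finish as in the proof of Wiebe's criterion [12, 14]. Take $p>\deg P$ so large that all $X_j^{p-1}$, $j\geqslant2$, lie in $\mathfrak a$. The polynomials $g_i=P_i(0,X')+X_{i+1}^p$ belong to $\mathfrak a$ and have finitely many common complex zeros. Their determinant in Proposition 1(a) is congruent to $D$ modulo $\mathfrak a$, so it lies outside $\mathfrak a$. Hence the image of $\mathfrak a$ in $\mathbb{R}[[X']]/(g)$ is zero.

Nakayama's lemma and homogeneity now show that the $P_i(0,X')$ generate $\mathfrak a$. Therefore, $\ker\varphi=(P)+X_1\ker\varphi$, and induction on the weight gives $\ker\varphi=(P)$. This proves Lemma 2.

**Theorem 2.** *Let $F:\mathbb{R}^{m+1}\to\mathbb{R}^m$ define a branch with semigroup $S$. Then*

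$$\kappa(F)=\begin{cases}\max\{0,\ e(S)-m-1\}&\text{if }S\text{ is a complete intersection},\\ \infty&\text{otherwise}.\end{cases}$$

**Proof of Theorem 2.** The lower bound follows from Lemma 2 applied to the Taylor series of a reformulation.

For the upper bound, we follow [6]. Let (6) hold, and choose $\xi_j=t^{\beta_j}+\cdots$ in $A$. In each residue class modulo $\beta_1$, take the least element of $S$ and a monomial in $\xi$ of that order. These $\beta_1$ monomials are independent modulo $\xi_1A$, so they form a basis of $A$ over $\mathbb{R}\{\xi_1\}$. Their orders are distinct modulo $\beta_1$. Hence, for $\lambda_j=\beta_j$,

$$\text{every }a\in A\text{ is a convergent series in }\xi\text{ of weight at least }\operatorname{ord}a. \tag{11}$$

The order of $P_i(\xi)$ exceeds $\operatorname{wt}P_i$. So (11) gives convergent series $G_i$ with truncations $P_i$ and $G_i(\xi)=0$. We have

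$$\dim\mathbb{R}\{X\}/(G,X_1)\leqslant\dim\mathbb{R}[X]/(P,X_1)=\beta_1.$$

By the Weierstrass finiteness theorem, $\mathbb{R}\{X\}/(G)$ is generated by $\beta_1$ elements over $\mathbb{R}\{X_1\}$. It maps onto the free module $A$ of rank $\beta_1$, so this map is an isomorphism.

The curve (6) is smooth at $t=1$, and thus $P$ is regular in the direction $(1,\ldots,1)$. If $e<m+1$, append variables $X_{e+1},\ldots,X_{m+1}$ with the equations $X_j=0$. By Proposition 1(b), the resulting mapping is a reformulation of $F$ in $\max\{e,m+1\}$ variables. This proves Theorem 2.

The value $\infty$ already occurs for two equations of degree at most four. The next example is modeled on the one in [10].

*Example 1.* Let

$$F(x,y,z)=(z^2-x^2y,\ \ y^3-2xyz+x^4-x^3y).$$

Define $\eta(t)$ by $\eta^3=1+t\eta$ and $\eta(0)=1$. Then $F$ vanishes on the arc $(t^6,\ t^8\eta^2,\ t^{10}\eta)$. Along this arc,

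$$y^2-xz=t^{17}\eta^2,\qquad \det\frac{\partial F}{\partial(y,z)}=-6t^{27}+\cdots.$$

The second formula gives (R).

The algebra $A/xA=\mathbb{R}\{y,z\}/(z^2,y^3)$ has dimension $6$, so $A$ is generated by six elements over $\mathbb{R}\{x\}$. Its image in $\mathbb{R}\{t\}$ has rank $6$, since $17$ is coprime to $6$. Hence $A$ embeds in $\mathbb{R}\{t\}$, and $F$ defines a branch.

The minimal generators of $S$ include $6$, $8$, $10$, and an odd number. Thus $\beta_1=6$ and $e\geqslant4$, which violates (7). Therefore, $\kappa(F)=\infty$: stability holds, but no reformulation satisfies the hypothesis of [1, Theorem 1].

We next determine how large the finite values can be.

**Theorem 3.** (a) *If a polynomial mapping $F:\mathbb{R}^{m+1}\to\mathbb{R}^m$ of degree at most $d$, $d\geqslant2$, defines a branch and $\kappa(F)<\infty$, then $\kappa(F)\leqslant m(\log_2d-1)$.*

(b) *For all $m\geqslant1$ and $k\geqslant0$, there is a polynomial mapping $F:\mathbb{R}^{m+1}\to\mathbb{R}^m$ of degree less than $2^{\lceil k/m\rceil+2}$ that defines a branch and has $\kappa(F)=k$. In particular, for $d\geqslant3$ the value $m(\lfloor\log_2(d+1)\rfloor-2)$ is attained in degree at most $d$.*

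**Proof of Theorem 3.** (a) Some coordinate $x_j$ has order $\beta_1$ on the branch. Bézout's inequality gives $\beta_1=\dim A/x_jA\leqslant d^m$. By Theorem 2, $S$ is a complete intersection, so (7) yields $e-1\leqslant m\log_2d$. The formula for $\kappa(F)$ now gives the assertion.

(b) Put $L=m+k$, $b_j=2^{\lceil j/m\rceil}-1$ for $j\geqslant0$, and $a_j=2b_j-b_{j-1}$ for $j\geqslant1$. Then $a_j\geqslant1$ and $b_{j+m}=2b_j+1$. Starting from the variables $y_0=x,y_1,\ldots,y_m$, define

$$y_{j+m}=y_j^2-x^{a_j}y_{j-1},\quad j=1,\ldots,L,\qquad F=(y_{L+1},\ldots,y_{L+m}). \tag{12}$$

By induction, $\deg y_j\leqslant b_j$ for $j\geqslant1$, which gives the degree bound.

Now treat $y_{m+1},\ldots,y_L$ as independent variables. We obtain a reformulation with components $G_j=y_j^2-x^{a_j}y_{j-1}-y_{j+m}$, where the last term is omitted for $j>k$. Put $\lambda_j=2^Lb_j+2^{L-j}$ for $0\leqslant j\leqslant L$. Then

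$$2\lambda_j=a_j\lambda_0+\lambda_{j-1}\quad(1\leqslant j\leqslant L),\qquad \lambda_{j+m}>2\lambda_j\quad(1\leqslant j\leqslant k).$$

So the truncation is $P_j=y_j^2-x^{a_j}y_{j-1}$. At $(1,\ldots,1)$, its Jacobian with respect to $y_1,\ldots,y_L$ is triangular and invertible. The implicit function theorem gives an analytic arc of zeros with $x=t^{2^L}$ and $y_j=t^{\lambda_j}(1+O(t))$.

Modulo $x$, the truncations are $y_j^2$. Hence the $2^L$ squarefree monomials in $y_1,\ldots,y_L$ generate $A$ over $\mathbb{R}\{x\}$. Their orders on the arc are distinct modulo $2^L$. It follows that $A$ embeds in $\mathbb{R}\{t\}$ and that $S$ is generated by $\lambda_0,\ldots,\lambda_L$.

The same argument gives $\mathbb{R}[y_0,\ldots,y_L]/(P)=\mathbb{R}[S]$. Since $P$ has no linear terms, $S$ is a complete intersection with $e(S)=L+1$. Theorem 2 yields $\kappa(F)=k$. This proves Theorem 3.

## 5. A SINGLE CONSTRAINT AND ARBITRARY DIMENSIONS

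For one equation in the plane, condition (R) is the only obstruction. Here the zero set may have several components, including multiple ones.

**Theorem 4.** *Let an analytic function $F$ of two variables satisfy* (R) *and vanish to order $\mu$ at the origin. Then $\kappa(F)\leqslant\log_2\mu$.*

**Proof of Theorem 4.** The case $\mu=1$ is clear, so let $\mu\geqslant2$. Choose an analytic arc $\gamma_0$ of regular zeros issuing from the origin, and let $F_1$ generate its ideal. Then $F=F_1F_2$ with $F_2(\gamma_0)\not\equiv0$. The semigroup of a plane branch is a complete intersection [6], and $\beta_1=\operatorname{ord}F_1\leqslant\mu$.

Let $G$ be the reformulation of $F_1$ constructed in Theorem 2, with regular direction $h$. Let $(H_{i1})$ be the first column of the matrix in (2). By (11), we can write $F_2=E(X)+\sum c_iG_i$, where the lowest-weight part $E_0$ of $E$ satisfies $E_0(h)\ne0$.

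Introduce one more variable $v$. The ideal $(F,u,F_1-v)$ is generated by

$$G_i-vH_{i1}\quad\text{for all }i,\qquad\text{and}\qquad v\Big(E+v\sum_ic_iH_{i1}\Big).$$

By Proposition 1(b), these series form a reformulation of $F$. If the weight of $v$ is large, its truncation is $(P,vE_0)$, which is regular in the direction $(h,0)$. The number of auxiliary variables is $\max\{e,2\}-1$, and by (7) it is at most $\log_2\mu$. This proves Theorem 4.

In three or more variables, a single equation can have $\kappa=\infty$, whatever its terms of high order are. Let $w\in\mathbb{R}^{n-3}$ and put

$$r_1=y^4-x^2z,\qquad r_2=x^5-y^2z,\qquad r_3=z^2-x^3y^2,$$

$$q=x^8+xy^6+z^3-3x^3y^2z,\qquad g=r_1^2+r_2^2+r_3^2+xyq+\|w\|^2.$$

**Theorem 5.** *Let $n\geqslant3$. Every smooth function $F(x,y,z,w)$ whose Taylor polynomial of degree $30$ is $g-x^{30}$ satisfies* (R) *and has $\kappa(F)=\infty$.*

**Proof of Theorem 5.** Direct expansion gives

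$$x^2q=r_2^2-r_1r_3,\qquad y^2q=xr_1^2-r_2r_3,\qquad y^6-x^7=y^2r_1-x^2r_2. \tag{13}$$

Since $2|xyq|\leqslant x^2|q|+y^2|q|$, the first two identities imply

$$g\geqslant\tfrac14(r_1^2+r_2^2+r_3^2)+\|w\|^2\qquad\text{for }|x|\leqslant1. \tag{14}$$

This holds in every ordered field. The polynomials $r_i$, $q$, and $g$ vanish on the curve $C=\{(t^6,t^7,t^{16},0)\}$. By (14), so does the gradient of $g$.

To check (R), fix $x=t^6$, $y=t^7$, $w=0$ with small $t>0$, and let $|z-t^{16}|\leqslant t^{17}$. At the midpoint of this interval, $F=-t^{180}+O(t^{186})<0$. At its ends, $F\geqslant t^{58}/4-O(t^{180})>0$. Throughout it, $\partial_z^2F=2t^{24}+o(t^{24})>0$. Hence the interval contains a zero of $F$ with $\partial_zF\ne0$.

Suppose that a reformulation $G(X)$ admits a regular truncation, and apply Lemma 1. Along $\gamma$ we have $F=0$ and $u=0$. Scale $\nu$ so that its least value on $x,y,z,w_j$ is $6$. Then $\nu(g)\geqslant180$. Applying (14) in the ordered field $\mathbb{R}((\tau))$ and then (13), we obtain

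$$\nu(r_i)\geqslant90,\qquad\nu(w_j)\geqslant90,\qquad\nu(y^6-x^7)\geqslant102.$$

These inequalities exclude $\nu(y)=6$ and $\nu(z)=6$. So $\nu(x)=6$, and then $\nu(y)=7$. Along $\gamma$, put $t=y/x$. Then $\nu(t)=1$, and

$$t^6-x=(y^6-x^7)/x^6,\qquad y=tx,\qquad z=t^4x^2-r_1/x^2.$$

Thus $\nu$ is at least $66$ on each of $x-t^6$, $y-t^7$, and $z-t^{16}$. Let $\nu_0(a)$ be the order of a series $a$ on the curve $C\times\{u=0\}$. We have shown that

$$\min\{\nu(a),62\}=\min\{\nu_0(a),62\}\qquad\forall a. \tag{15}$$

In particular, $\nu\geqslant62$ on all first derivatives of $F$, in either coordinate system. Write $F=\sum c_iG_i$. By (5) and (15),

$$\nu_0(X_j)\geqslant\min\{\lambda_j,62\},\qquad\nu_0(G_i)\geqslant62,\qquad\nu_0(c_i)\geqslant62-\alpha_i. \tag{16}$$

Give $x,y,z$ the weights $6,7,16$. In $\mathbb{R}[[x,y,z]]$, let $W_s$ be the ideal of series of weight at least $s$, and let $I$ be the ideal of $C$. Each power $t^s$ in the restriction of a series to $C$ is the restriction of a monomial of weight $s$. So the series with $\nu_0\geqslant s$ form the ideal $I+W_s$. For the same reason, we can choose series

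$$\rho(X_j)\in W_{\min\{\lambda_j,62\}}$$

that agree with $X_j$ on the curve. This defines a homomorphism $\rho:\mathbb{R}[[X]]\to\mathbb{R}[[x,y,z]]$ that preserves restrictions to the curve. From $\operatorname{wt}G_i=\alpha_i$ and (16), we get

$$\rho(G_i)\in W_{\min\{\alpha_i,62\}}\cap(I+W_{62}),\qquad\rho(c_i)\in I+W_{62-\alpha_i}.$$

Multiplying and summing, we find that $\rho(F)\in I^2+W_{62}$.

On the other hand, $\rho(x)-x$, $\rho(y)-y$, $\rho(z)-z$, and $\rho(w_j)$ lie in $I$. Since the gradient of $g$ vanishes on $C$, Taylor's formula gives $\rho(g)\equiv xyq\pmod{I^2}$. Also $\rho(F-g)\in W_{62}$. Hence $xyq\in I^2+W_{62}$.

The polynomial $xyq$ is quasi-homogeneous of weight $61$, so $I^2$ must have a nonzero component of this weight. However, the least weight shared by two distinct monomials is $28$. Every monomial of odd weight is divisible by $y$, so the nonzero components of $I$ of odd weight have weight at least $35$. Those of $I^2$ therefore have weight at least $63$. This contradiction proves Theorem 5.

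For a single equation, the finite values of $\kappa$ are also unbounded in every dimension. Here we do not obtain a degree bound comparable to Theorem 3.

**Theorem 6.** *Let $n\geqslant2$ and $e\geqslant2$. Let $F_0(x,y)$ be the polynomial* (12) *with $m=1$ and $k=e-2$, and let $w\in\mathbb{R}^{n-2}$. For all sufficiently large integers $p$, the polynomial*

$$F=F_0^2+\|w\|^2-x^{2p}$$

*satisfies $e-n\leqslant\kappa(F)\leqslant e-1$.*

**Proof of Theorem 6.** Introduce $y_2,\ldots,y_e$ by the equations (12), so that $y_e=F_0$. Write the constraint as $y_e^2+\|w\|^2-x^{2p}$. Keep the weights from Theorem 3, and give $y_e$ and $w$ the weight $p\lambda_0$. For large $p$, the truncation is regular in the direction $y_0=\cdots=y_e=1$, $w=0$. This gives the upper bound.

For the lower bound, let $\widehat A$ and $c$ refer to the branch $F_0=0$. This branch has the form $(t^\beta,\eta(t))$ with $\beta=2^{e-1}$, and its semigroup has $e$ minimal generators.

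Consider a surjection onto $\widehat A$ from a formal power series algebra in fewer than $e$ variables, with kernel $I$ and maximal ideal $\mathfrak n$. By Proposition 1(b), the ideal $I$ is determined, up to a change of variables, by the number of variables. In particular, it is generated by a regular sequence. The Artin–Rees lemma gives one integer $Q\geqslant2$ such that, for all these surjections,

$$I\cap\mathfrak n^Q\subset\mathfrak nI,\qquad I^2\cap\mathfrak n^Q\subset\mathfrak nI^2. \tag{17}$$

Put $K=Q+c+\beta+3$, and let $p\geqslant K^{4^e}$.

Suppose that a reformulation $G(X)$ of $F$ in fewer than $e$ variables admits a regular truncation. On the arc from Lemma 1 we have $x\ne0$, since otherwise the equation $F=0$ makes the arc constant. Scale so that $\nu(x)=\beta$. Then $\nu(F_0)\geqslant p\beta$ and $\nu(w_j)\geqslant p\beta$.

The polynomial $F_0$ is monic of degree $\beta$ in $y$, so $F_0=\prod_{t^\beta=x}(y-\eta(t))$ over the complex Puiseux series. One of the factors has order at least $p$ on the arc. Let $\nu_0$ be the order on the curve $(t^\beta,\eta(t))$, $w=0$, $u=0$. Then $\min\{\nu,p\}=\min\{\nu_0,p\}$. We also have $\nu\geqslant p$ on the first derivatives of $F$. Writing $F=\sum c_iG_i$ and using (5), we obtain

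$$\nu_0(X_j)\geqslant\min\{\lambda_j,p\},\qquad\nu_0(G_i)\geqslant p,\qquad\nu_0(c_i)\geqslant p-\alpha_i. \tag{18}$$

There are fewer than $2e$ numbers $\lambda_j$ and $\alpha_i$ in total. Hence, for some $s\geqslant K$ with $s^2\leqslant p$, none of them lies in $(s,s^2]$. Call a variable or an equation *low* if its weight is at most $s$, and *high* otherwise. By (18), the images of the high variables in $\widehat A$ are divisible by $x^2$. So the power series algebra $\mathcal O$ in the low variables maps onto $\widehat A$. Let $I$ be the kernel of this map and $\mathfrak n$ the maximal ideal of $\mathcal O$.

If $h_j\ne0$ for some low variable, put $a=X_j$, so that $\nu_0(a)=\lambda_j\leqslant s$. Otherwise, take any $a\in\mathfrak n$ with $\nu_0(a)=\beta$. Let $\mathfrak d\subset\mathfrak n^Q$ be the ideal generated by $a^{Q+\lceil s/\nu_0(a)\rceil}$. This generator has order at most $(Q+2)s\leqslant s^2-s-c$. Therefore, every element of $\widehat A$ of order at least $s^2-s$ has a representative in $\mathfrak d$.

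Define $\rho:\mathbb{R}[[X]]\to\mathcal O$ by fixing the low variables and sending each high variable to such a representative. For a low equation, (18) gives

$$\rho(G_i)\in\widetilde G_i+\mathfrak d\quad\text{for some }\widetilde G_i\in I,\qquad\rho(c_i)\in I+\mathfrak d.$$

In a high equation, every monomial contains a high variable or has degree greater than $s$. So $\rho(G_i)\in\mathfrak n^Q$ for these equations.

Let $I_1\subset I$ be generated by the $\widetilde G_i$. The ideal $I$ itself is generated by $\rho(F_0)$, the $\rho(w_j)$, and the $\rho(u_l)$. Applying $\rho$ to $u_l\in(G)$ and $F=\sum c_iG_i$, and using (17), we get

$$\rho(u_l)\in I_1+\mathfrak nI,\qquad\rho(F_0)^2+\sum_j\rho(w_j)^2\in II_1+\mathfrak nI^2.$$

Since $I$ is generated by a regular sequence, $I^2/(II_1+\mathfrak nI^2)$ is the symmetric square of the real vector space $I/(I_1+\mathfrak nI)$. A sum of squares vanishes there only if each term vanishes. Thus $I=I_1+\mathfrak nI$, and $I=I_1$ by Nakayama's lemma.

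The truncations $P_i$ of the low equations involve only low variables, and their differentials at $h$ are independent. If $h_j=0$ for all low variables, these $P_i$ have independent linear parts. Then so do the $\widetilde G_i$, and the branch is smooth, contrary to $e\geqslant2$.

In the remaining case, all elements of $\mathfrak d$ have weight greater than $s$. So $\widetilde G_i$ has truncation $P_i$, and $\widetilde G$ admits a regular truncation with a nonzero direction. By Euler's identity, there are fewer low equations than low variables. Since $\dim\widehat A=1$, the difference is exactly one. Lemma 2 shows that there are at least $e$ low variables, a contradiction. This proves Theorem 6.

Appending trivial equations carries these results to all dimensions.

**Corollary 1.** *For all $n>m\geqslant1$, the number $\kappa(F)$ takes arbitrarily large finite values on polynomial mappings $F:\mathbb{R}^n\to\mathbb{R}^m$. A polynomial mapping that satisfies* (R) *and has $\kappa(F)=\infty$ exists if and only if $(n,m)\ne(2,1)$.*

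**Proof of Corollary 1.** For the first assertion, apply Theorem 6 in $n-m+1$ variables and use (3). For the second, combine (3) with Theorem 5 when $n\geqslant m+2$, and with Example 1 when $n=m+1\geqslant3$. Theorem 4 excludes the case $(n,m)=(2,1)$. This proves Corollary 1.

## REFERENCES

1. Arutyunov, A.V., Zhukovskiy, S.E., and Tsarkov, K.A., Stability of Solutions to Extremal Problems with Constraints Based on $\lambda$-Truncations, *Autom. Remote Control*, 2024, vol. 85, no. 2, pp. 99–112.
2. Arutyunov, A.V., Existence of Real Solutions of Nonlinear Equations without A Priori Normality Assumptions, *Math. Notes*, 2021, vol. 109, no. 1, pp. 3–14.
3. Arutyunov, A.V. and Zhukovskiy, S.E., Applications of $\lambda$-Truncations to the Study of Local and Global Solvability of Nonlinear Equations, *Eurasian Math. J.*, 2024, vol. 15, no. 1, pp. 23–33.
4. Sussmann, H.J., High-Order Open Mapping Theorems, in *Directions in Mathematical Systems Theory and Optimization*, Berlin: Springer, 2003, pp. 293–316.
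5. Roubal, T., Anisotropic Higher-Order Semiregularity of Degenerate Generalized Equations, arXiv:2607.29114, 2026.
6. Teissier, B., Appendix, in Zariski, O., *The Moduli Problem for Plane Branches*, Providence: Amer. Math. Soc., 2006.
7. Goldin, R. and Teissier, B., Resolving Singularities of Plane Analytic Branches with One Toric Morphism, in *Resolution of Singularities*, Basel: Birkhäuser, 2000, pp. 315–340.
8. Tevelev, J., On a Question of B. Teissier, *Collect. Math.*, 2014, vol. 65, pp. 61–66.
9. de Felipe, A.B., González Pérez, P.D., and Mourtada, H., Resolving Singularities of Curves with One Toric Morphism, *Math. Ann.*, 2023, vol. 387, pp. 1853–1902.
10. Herzog, J. and Kunz, E., *Die Wertehalbgruppe eines lokalen Rings der Dimension 1*, Berlin: Springer, 1971.
11. Scheja, G. and Storch, U., Über Spurfunktionen bei vollständigen Durchschnitten, *J. Reine Angew. Math.*, 1975, vol. 278/279, pp. 174–190.
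12. de Smit, B., Rubin, K., and Schoof, R., Criteria for Complete Intersections, in *Modular Forms and Fermat's Last Theorem*, New York: Springer, 1997, pp. 343–356.
13. Benoist, O., On the Bad Points of Positive Semidefinite Polynomials, *Math. Z.*, 2022, vol. 300, pp. 3383–3403.
14. Wiebe, H., Über homologische Invarianten lokaler Ringe, *Math. Ann.*, 1969, vol. 179, pp. 257–274.
15. Greuel, G.-M., Lossen, C., and Shustin, E., *Introduction to Singularities and Deformations*, Berlin: Springer, 2007.
16. Mather, J.N., Stability of $C^\infty$ Mappings, III: Finitely Determined Map-Germs, *Publ. Math. IHÉS*, 1968, vol. 35, pp. 127–156.
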